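# On the Price of Maximizing the Margin of Voting Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs to maximize the margin of a voting classifier on separable data. Suppose that some vote of $N$ base classifiers has margin $\gamma$, where $\gamma$ is small and $N$ exceeds a fixed power of $1/\gamma$, and put $d=\gamma^{-2}\ln N$. Among learners that reach a fraction $1-\varepsilon$ of the largest margin on $m$ examples, the best worst-case error has order $\min\{1,(d/m)\ln(2+\min\{1/\varepsilon,m/d,N\})\}$. Thus an approximate maximizer can be optimal, while every exact maximizer loses a logarithmic factor. Under the same assumptions we find the worst-case error of the maximal margin classifier for data in $\ell_p^N$, $2\le p\le\infty$. It has the optimal order for all sample sizes exactly when $p=O(\ln N)$.

**Keywords:** margin, Vapnik-Chervonenkis dimension, boosting, support vector machines, minimax rate

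## 1. Introduction

Hush and Scovel (2001) completed the proof of Vapnik's theorem that, in the Euclidean unit ball, classifiers of margin $\gamma$ have VC dimension $O(\gamma^{-2})$. Bounds of this kind are the usual justification for methods that maximize the margin, such as support vector machines and boosting (Schapire et al., 1998). Yet they only show that a large margin is useful. They hardly distinguish the largest margin from one that is slightly smaller, so they do not say whether the last increment should be sought. For voting classifiers we show that in the worst case it should not, and we compute its price.

*Definition 1.* Let $h_1,\dots,h_N$ be base classifiers with values in $[-1,1]$. Represent an example $(x,y)$, $y=\pm1$, by $z=(yh_j(x))_{j\le N}$. A *vote* is a probability vector $u\in\mathbb R^N$. The error of $u$ under a distribution $P$ is $\operatorname{err}(u)=P(u\cdot z\le0)$, and $P$ is *$\gamma$-separable* if some vote has $u\cdot z\ge\gamma$ almost surely. On a sample $S=(z_1,\dots,z_m)$ the *margin* of $u$ is $\rho_S(u)=\min_iu\cdot z_i$, and $\rho_S^*$ is its maximum over votes. An *$\varepsilon$-maximizer* is any learner, possibly randomized, that returns a vote with
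$$\rho_S(u)\ge(1-\varepsilon)\rho_S^*$$
whenever $\rho_S^*>0$.

In Euclidean geometry exact maximization costs nothing. Bousquet et al. (2020) proved this in terms of the dimension, and the following theorem does so in terms of the margin.

**Theorem 1** (Hanneke & Kontorovich, 2026). *Draw $m$ independent examples in a Hilbert space. With probability at least $1-\delta$, if their largest norm is $r$ and their homogeneous margin is $\gamma>0$, then the homogeneous maximal margin classifier has error at most $648\,(r^2/\gamma^2+\ln(1/\delta))/m$.*

For votes, the role of the VC dimension is played by $d=\gamma^{-2}\ln N$. Breiman (1999) bounded the error of every vote of margin $\gamma$ by roughly $(d/m)\ln m$, and Larsen and Schalburg (2025) sharpened the logarithm. Grønlund et al. (2019) showed that some votes of large margin do incur a logarithm. Høgsgaard et al. (2023) showed that an adversarial weak learner can lead AdaBoost and several variants to such a vote. On the other hand, the rate $d/m$ is attained by a majority of several votes (Larsen & Ritzert, 2022). These results leave open whether the vote of *largest* margin escapes the logarithm, as the support vector machine does.

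There have long been signs that it does not. Breiman (1999) and Grove and Schuurmans (1998) found that raising the minimum margin often raises the test error. Reyzin and Schapire (2006) attributed Breiman's findings to more complex base classifiers and to a worse distribution of margins. In a different setting, Gaussian data with no population margin, Stojanovic et al. (2022) proved that the maximal $\ell_1$-margin classifier fails to adapt to sparsity.

Our main result, Theorem 2, is that the best $\varepsilon$-maximizer has worst-case error of order $\min\{1,d\Lambda/m\}$ on $\gamma$-separable distributions, where
$$\Lambda=\ln\left(2+\min\left\{\frac1\varepsilon,\ \frac md,\ N\right\}\right).\tag{1}$$
The lower bound assumes that $\gamma$ is small and $N\ge\gamma^{-64}$. When $\Lambda$ is large it comes from a single distribution on which *all* near-maximizers fail, so no implementation or tie-breaking rule avoids it. The upper bound shows that the loss stops growing at $\ln N$, even for exact maximization, if ties are suitably broken. Theorem 3 treats the $\ell_p$ margins that join the Euclidean case to the voting case.

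The upper bounds build on the proof of Theorem 1. Its entropy induction over deleted sets and its ghost sample argument are due to Hanneke and Kontorovich. We replace their variance by the Jensen gap of a convex potential that need not be the function the learner minimizes. The mismatch between the two produces $\Lambda$. The use of $p\approx\ln N$ comes from online learning (Grove et al., 2001), and regularized margin maximization from boosting (Warmuth et al., 2008).

The lower bound uses points missed by the sample, as do Auer and Ortner (2007) and Grønlund et al. (2019), and the richness of random sign polytopes (cf. Litvak et al., 2005). As in Hush and Scovel's paper, margins are evaluated by a minimax theorem and an average over symmetries. The new ingredient is to give all base classifiers exactly the same accuracy. Margin can then be gained on the sample only by losing it elsewhere.

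## 2. Preparation

Throughout, $c$ and $C$ are positive absolute constants, $L=\ln N$, $d=L/\gamma^2$, and $1/p+1/q=1$.

Fix $z_1,\dots,z_n\in\mathbb R^N$, a convex set $U$, a convex function $\Phi:U\to[0,1]$, and numbers $\gamma,K>0$. Assume that for $u,v\in U$,
$$\frac{\Phi(u)+\Phi(v)}2-\Phi\Big(\frac{u+v}2\Big)\ge\frac g{2K}\quad\text{whenever }(u-v)\cdot z_i=g\gamma\text{ for some }i\text{ and }g\ge1.\tag{2}$$
A *deletion family* $\mathcal F$ is a nonempty family of $t$-element sets $B\subset\{1,\dots,n\}$, each with a vector $u_B\in U$ such that
$$u_B\cdot z_i\ge\gamma\quad(i\notin B),\qquad u_B\cdot z_i\le0\quad(i\in B).$$

For a nonempty subfamily $\mathcal G$, let $E$ denote the average over $B\in\mathcal G$, and put
$$\bar u=Eu_B,\qquad I=E\Phi(u_B)-\Phi(\bar u)\in[0,1].$$
Let $\pi_i$ be the fraction of members that contain $i$, and call $i$ *free* if $0<\pi_i<1$. A free index splits $\mathcal G$ into the members $\mathcal G_1$ that contain it and the others $\mathcal G_0$. If their mean vectors are $\bar u_1$ and $\bar u_0$, define $g_i=(\bar u_0-\bar u_1)\cdot z_i/\gamma\ge1$.

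**Lemma 1.** *Let $\mathcal F$ be a deletion family.*

*(a) For every $0<\lambda\le1$, $\ \ln|\mathcal F|\le2t+K\ln(1/\lambda)+\lambda n$.*

*(b) If every subfamily with at least two members has a free index with $\pi_i\ge1/(2N)$, then $\ln|\mathcal F|\le2t+K\ln(2N)$.*

*(c) If $0<\kappa\le1$ and every such subfamily has a free index with $\pi_ig_i\ge\kappa I$, then $\ln|\mathcal F|\le2t+K\ln(e^2/\kappa)$.*

**Proof:** In the three cases let $\Psi(x)$ be, respectively,
$$x\ln\frac1\lambda,\qquad x\ln(2N),\qquad x\ln\frac{e^2}{\kappa x}.$$
Each is concave and nondecreasing on $[0,1]$. In (b) and (c) put $\lambda=0$. Let $V$ be the set of free indices of $\mathcal G$, and let $\tau=\sum_{i\in V}\pi_i\le t$. It suffices to prove, by induction on $|\mathcal G|$, that
$$\ln|\mathcal G|\le2\tau+K\Psi(I)+\lambda|V|.$$

This is clear for one member. Otherwise split at a free index $i$, arbitrary in (a) and given by the hypothesis in (b) and (c). Write $\pi=\pi_i$ and $g=g_i$. With $H$ the binary entropy,
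$$\ln|\mathcal G|=H(\pi)+\pi\ln|\mathcal G_1|+(1-\pi)\ln|\mathcal G_0|.$$
Average the two parts with weights $\pi$ and $1-\pi$. Then $\tau$ decreases by at least $\pi$, $|V|$ decreases by at least one, and $I$ decreases by exactly
$$\Delta=\pi\Phi(\bar u_1)+(1-\pi)\Phi(\bar u_0)-\Phi(\pi\bar u_1+(1-\pi)\bar u_0).$$
For fixed $\bar u_0,\bar u_1$ this expression is concave in $\pi$ and vanishes at $0$ and $1$. So (2) gives
$$I\ge\Delta\ge\min\{\pi,1-\pi\}\,g/K>0.\tag{3}$$
By concavity of $\Psi$, the induction closes once we show
$$H(\pi)\le2\pi+K\Delta\Psi'(I)+\lambda.$$

If $\pi>1/2$, then $H(\pi)\le2\pi$. If $\pi\le1/2$, then $H(\pi)\le\pi+\pi\ln(1/\pi)$, and by (3) we need only
$$\pi\ln(1/\pi)\le\pi g\Psi'(I)+\lambda.$$
In (a) this follows from $\pi\ln(\lambda/\pi)\le\lambda$. In (b) it is immediate. In (c) we have $\Psi'(I)=\ln(e/(\kappa I))\ge1$, so $\ln(1/\pi)\le\ln g+\Psi'(I)\le g\Psi'(I)$. $\square$

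Now let $\mathcal C$ be either $\mathbb R^N$ or its nonnegative orthant. Order $\mathcal C$ lexicographically by $(\|w\|_q,\|w\|_2)$; the second entry matters only when $q=1$. Let $w_S$ be the first $w\in\mathcal C$ with $w\cdot z\ge\gamma$ for all $z$ in $S$. When these constraints are feasible, $w_S$ is unique and its direction does not depend on $\gamma$. Call $S$ *good* if $w_S$ exists and $\|w_S\|_q\le1$.

**Lemma 2.** *Let $2\le s\le p\le\infty$ with $s<\infty$. Suppose that $\|z\|_s\le R$ almost surely, and put $k=sR^2/\gamma^2$. With probability at least $1-\delta$, a sample of $m$ independent examples either is not good or satisfies*
$$\operatorname{err}(w_S)\le\frac Cm\Big(k\ln\Big(2+\min\Big\{\frac ps,\frac mk,N\Big\}\Big)+\ln\frac1\delta\Big).$$

**Proof:** Let $r=s/(s-1)$, so that $q\le r\le2$. Let $U$ be the unit ball of $\ell_r^N$, which contains that of $\ell_q^N$, and let $\Phi(u)=\|u\|_r^r/r$. Along a segment in $U$ with direction $a$, the derivative of $\Phi$ is absolutely continuous. By Hölder's inequality, the second derivative at almost every point $u$ is
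$$(r-1)\sum_{j:a_j\ne0}|u_j|^{r-2}a_j^2\ge(r-1)\|u\|_r^{r-2}\|a\|_r^2\ge\|a\|_r^2/s.$$
So the left side of (2) is at least $\|u-v\|_r^2/(8s)\ge g^2/(8k)$, and (2) holds with $K=4k$.

Draw $n=m+t$ examples. Let $\mathcal F$ consist of the $t$-element sets $B$ whose complement is good and whose separator $u_B$, trained on that complement, errs on all of $B$. If nonempty, this is a deletion family. Take a subfamily with at least two members, and let $B_0$ be a member for which $u_{B_0}$ comes last in the order. We verify the hypotheses of (b) and (c).

*Hypothesis (b).* The vectors of $\mathcal C$ that strictly precede $u_{B_0}$ form a convex set. It misses the intersection of the halfspaces $\{u\cdot z_i\ge\gamma\}$, $i\notin B_0$, all of which contain $u_{B_0}$. By Helly's theorem it misses the intersection of at most $N$ of them, indexed by a set $A$. Then $u_{B_0}$ is the unique first vector satisfying the constraints in $A$.

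A member $B$ disjoint from $A$ therefore has $u_B=u_{B_0}$, and hence $B=B_0$. So at least half of the members meet $A$, and some $i\in A$ has $1/(2N)\le\pi_i<1$.

*Hypothesis (c), for $p<\infty$.* Put $J(u)=\|u\|_q^q/q$ and
$$\kappa=\frac{q-1}{r-1}=\frac{s-1}{p-1}\ge\frac s{2p}.$$
The function $J-\kappa\Phi$ is convex on $[-1,1]^N$. Indeed, it is a sum of continuously differentiable functions of one coordinate, with second derivative $(q-1)(|x|^{q-2}-|x|^{r-2})\ge0$ for $0<|x|\le1$. Hence
$$J(u_{B_0})-J(\bar u)\ge EJ(u_B)-J(\bar u)\ge\kappa I.$$

The Kuhn-Tucker conditions give $\nabla J(u_{B_0})=\sum_{i\notin B_0}\alpha_iz_i+\nu$. Here the $\alpha_i\ge0$ are supported on active constraints, $\nu\cdot u_{B_0}=0$, and $\nu\cdot u\ge0$ on $\mathcal C$. Taking the inner product with $u_{B_0}$ shows that $\gamma\sum\alpha_i=\|u_{B_0}\|_q^q\le1$. By convexity of $J$,
$$\kappa I\le\nabla J(u_{B_0})\cdot(u_{B_0}-\bar u)\le\sum_{i\notin B_0}\gamma\alpha_i\,(1-\bar u\cdot z_i/\gamma).$$
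Since $I>0$ by (3), some $i\notin B_0$ has $1-\bar u\cdot z_i/\gamma\ge\kappa I>0$. This index is free. Moreover $\bar u\cdot z_i=\bar u_0\cdot z_i-\pi_ig_i\gamma\ge\gamma(1-\pi_ig_i)$, so $\pi_ig_i\ge\kappa I$.

Apply all three parts of Lemma 1, with $\lambda=\min\{1,k/m\}$ in (a). We obtain $|\mathcal F|\le e^{3t+F}$, where $F=Ck\ln(2+\min\{p/s,m/k,N\})$. By exchangeability, with expectations now over the sample,
$$\mathbb E\big[\operatorname{err}(w_S)^t\,1_{\{S\text{ good}\}}\big]=\binom{m+t}t^{-1}\mathbb E|\mathcal F|\le e^{3t+F}\Big(\frac tm\Big)^t.$$
By Markov's inequality, the probability that $S$ is good and $\operatorname{err}(w_S)>e^4t/m$ is at most $e^{F-t}$. Take $t=\lceil F+\ln(1/\delta)\rceil$. The rounding is harmless, since good samples exist only if $R\ge\gamma$, and then $k\ge2$. $\square$

The remaining lemmas serve the lower bounds. For these we assume
$$0<\gamma\le\gamma_0,\qquad N\ge\gamma^{-64},\tag{A}$$
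where $\gamma_0$ is a sufficiently small absolute constant. In particular $N$ is large and $d\le N^{1/16}$.

**Lemma 3.** *Assume (A), and let $M+1\le N^{1/8}$. Fix a set $G\subset\{\pm1\}^M$ and a distribution $Q$ on $\{\pm1\}^M$, and draw $N$ independent vectors from $Q$. With probability at least $0.95$, every intersection $Y$ of $G$ with a halfspace that has $Q(Y)\ge N^{-1/2}$ contains at least $NQ(Y)/2$ of them.*

**Proof:** By Sauer's lemma there are at most $(2^M+1)^{M+1}\le2^{N^{1/4}}$ such sets. By Chernoff's bound each fails with probability at most $e^{-\sqrt N/8}$. $\square$

**Lemma 4.** *Let $A$ be a $t\times N$ matrix, $N\ge2$, with entries $Z_{ij}-\beta$, where the $Z_{ij}$ are independent signs of mean $\beta\in[0,1/2]$. With probability at least $0.95$,*
$$\|Au\|_2\le C_1\big(\|Au\|_1/\sqrt t+\sqrt L\big)\qquad\text{for all }\|u\|_1\le1,$$
*where $C_1$ is an absolute constant.*

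**Proof:** We use the matrix deviation inequality of Liaw et al. (2017). If the $t$ rows of a matrix $A'$ are independent, isotropic and of bounded subgaussian norm, then over any bounded set of vectors $u$,
$$\mathbb E\sup_u\big|\|A'u\|_2-\sqrt t\|u\|_2\big|\le C\,\mathbb E\sup_u|\zeta\cdot u|,$$
where $\zeta$ is a standard Gaussian vector. For $A'=A/\sqrt{1-\beta^2}$ and the $\ell_1$ unit ball this gives
$$\mathbb E\sup_u\big(\|Au\|_2-\sqrt t\|u\|_2\big)\le C\sqrt L.$$

Let $a_i$ be the rows of $A$. Comparison of second and fourth moments gives $\mathbb E|a_i\cdot u|\ge c\|u\|_2$. Symmetrization and contraction (Ledoux & Talagrand, 1991), with independent uniform signs $\sigma_i$, then give
$$\mathbb E\sup_u\big(ct\|u\|_2-\|Au\|_1\big)\le2\,\mathbb E\Big\|\sum_i\sigma_ia_i\Big\|_\infty\le C\sqrt{tL}.$$
Both suprema are nonnegative. Apply Markov's inequality to each and eliminate $\|u\|_2$. $\square$

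The last lemma is a lower bound on the VC dimension of a familiar kind (cf. Mendelson & Schechtman, 2004; Grønlund et al., 2019).

**Lemma 5.** *Assume (A), and let $2\le p\le\infty$ and $s=\min\{p,L\}$. There are $n\ge cs/\gamma^2$ points $x_i\in\{\pm1\}^N$ with the following property. For each $y\in\{\pm1\}^n$ there are a vote $u$ and a vector $w$ with $\|w\|_q\le1$ such that $y_i\,u\cdot x_i\ge\gamma$ and $y_i\,w\cdot x_i\ge\gamma N^{1/p}$ for all $i$.*

**Proof:** Montgomery-Smith (1990) proved that for uniform signs $\sigma$ and all $\tau>0$,
$$\Pr\Big(a\cdot\sigma\ge C^{-1}\inf_{a=a'+a''}\big(\|a'\|_1+\tau\|a''\|_2\big)\Big)\ge C^{-1}e^{-C\tau^2}.$$
For $a\in\mathbb R^n$ and $\tau\le\sqrt n$, the infimum is at least $\tau\|a\|_1/\sqrt n$. Hence there is an absolute $c_0\in(0,1)$ such that
$$\Pr\big(a\cdot\sigma\ge c_0\sqrt{s/n}\big)\ge c_0e^{-s/4}\qquad\text{whenever }\|a\|_1=1,\ n\ge s.$$

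Take $n=\lfloor c_0^4s/(9\gamma^2)\rfloor$. By (A) we have $s\le n\le N^{1/8}-1$ and $c_0e^{-s/4}\ge N^{-1/2}$. Apply Lemma 3 to the uniform distribution on the whole cube, and let $x_i$ be the rows of the matrix whose columns are the $N$ draws. For every $a$ with $\|a\|_1=1$, at least $c_0e^{-s/4}N/2$ coordinates of $\sum a_ix_i$ are at least $3\gamma/c_0$. So this vector has a coordinate of at least $\gamma$, and its $\ell_p$ norm is at least $\gamma N^{1/p}$. Let $a_i=y_i\alpha_i$, where $\alpha$ ranges over probability vectors, and apply the minimax theorem. $\square$

Such a set forces on every learner an expected error of at least
$$c\min\{1,n/m\}\tag{4}$$
for some labeling (cf. Ehrenfeucht et al., 1989). To see this, label the points at random, give $n-1$ of them mass $\min\{1/n,1/(2m)\}$ each, and put the remaining mass on the last. Each of the $n-1$ points is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$.

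## 3. Statement and proof of the theorem

**Theorem 2.** *Let $N\ge8$, $m\ge1$, $\gamma>0$ and $0\le\varepsilon\le1$. Put $d=\gamma^{-2}\ln N$, and define $\Lambda$ by (1).*

*(i) There is an $\varepsilon$-maximizer, not depending on $\gamma$, with the following property. For every base class, every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$ either $\rho_S^*<\gamma$ or its error is at most*
$$C\,\frac{d\Lambda+\ln(1/\delta)}m.$$

*(ii) Under (A) there are $N$ base classifiers with values $\pm1$ for which every $\varepsilon$-maximizer has expected error at least*
$$c\min\Big\{1,\frac{d\Lambda}m\Big\}$$
*on some $\gamma$-separable distribution.*

Integrating (i) over $\delta$ shows that the two bounds agree up to a constant. Part (ii) rests on the following example, which we prove after the theorem.

**Lemma 6.** *Assume (A), and let $b$ be an integer with $4\le b\le\min\{\sqrt{m/d},N^{1/16}\}$. There are $N$ base classifiers with values $\pm1$ and a $\gamma$-separable distribution such that, with probability at least $3/4$, every $u\in\mathbb R^N$ with $\|u\|_1\le1$ and $\rho_S(u)\ge(1-1/b)\rho_S^*$ satisfies*
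$$\operatorname{err}(u)\ge c\,\frac{d\ln b}m.$$

**Proof of Theorem 2:** (i) Take $p=L/\varepsilon$, let $\mathcal C$ be the nonnegative orthant, and return the vote $w_S/\|w_S\|_1$. If $u^*$ is a vote of margin $\rho_S^*>0$, then $\gamma u^*/\rho_S^*$ is feasible. Therefore
$$\|w_S\|_1\le N^{1/p}\|w_S\|_q\le e^\varepsilon\gamma/\rho_S^*.$$
So the returned vote has margin at least $e^{-\varepsilon}\rho_S^*\ge(1-\varepsilon)\rho_S^*$. The same comparison shows that $S$ is good when $\rho_S^*\ge\gamma$. Since $\|z\|_L\le e$, Lemma 2 applies with $s=L$ and $R=e$, and $p/s=1/\varepsilon$.

(ii) Let $b=\lfloor\min\{1/\varepsilon,\sqrt{m/d},N^{1/16}\}\rfloor$. If $b\ge4$, then $\ln b\ge c\Lambda$, and Lemma 6 applies to the output of every $\varepsilon$-maximizer. If $b<4$, then $\Lambda\le\ln18$. In that case use (4) and Lemma 5 with $p=\infty$, taking the coordinates as base classifiers. $\square$

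**Proof of Lemma 6:** We choose base classifiers that all have the same average margin on a set of $M$ points. We then show that some vote beats this average on the sample, and that every vote which does nearly as well pays for it with errors on the unseen points.

*The construction.* Put $t_0=\lfloor10^{-5}d\rfloor$ and $M=bt_0$, so that $M+1\le N^{1/8}$. Give each of $M$ points the mass $\eta=1-b^{-1/m}$. Then
$$\frac{\ln b}{2m}\le\eta\le\frac{\ln b}m,$$
and $M\eta\le1$ because $b^2d\le m$. Put the remaining mass on one extra point, where every base classifier is correct. The labels $y_i$ are arbitrary.

Since $\gamma M\ge2$, we can choose $\beta\in[\gamma,2\gamma]$ so that $\theta M$ is an integer, where $\theta=(1+\beta)/2$. Let $Q$ be the law of $M$ independent signs of mean $\beta$, and let $G$ be the set of sign vectors with sum exactly $\beta M$.

Draw an $M\times N$ matrix $Z$ with independent columns of law $Q$, and *keep* the columns that lie in $G$. A kept column $j$ defines the base classifier whose value at point $i$ is $y_iZ_{ij}$. Repeat classifiers to obtain exactly $N$. Merging the weights of repeated classifiers does not increase the $\ell_1$ norm, so we regard $u$ as supported on the kept columns.

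Let $T$ be the set of those among the $M$ points that the sample misses, let $W$ be the set of the others, and put $t=|T|$. Then $\mathbb Et=t_0$. The events of being missed are pairwise negatively correlated, so $t$ has variance at most $t_0$. With probability at least $0.95$, therefore,
$$t_0/2\le t\le2t_0.\tag{5}$$
Put $D=\sqrt{tL}/10$. Under (5) and (A),
$$|W|\ge M/2\ge t,\qquad 2\le D\le t/10,\qquad\beta t\le D/8.\tag{6}$$

The set $T$ is independent of $Z$. So with joint probability at least $0.85$ three things hold: the conclusion of Lemma 3, condition (5), and the conclusion of Lemma 4 for the rows in $T$. Fix a matrix $Z$ that satisfies the first, and for which the other two have probability at least $3/4$ over the sample. Consider such a sample.

*Proof that $\rho_S^*\ge\beta+D/M$.* Let $j=\lfloor\theta t-D/2\rfloor$ and $\xi=\theta t-j$, so that $D/2\le\xi\le D$. Let $G'$ consist of the vectors in $G$ with exactly $j$ plus signs in $T$. They have $\theta|W|+\xi$ plus signs in $W$, so their mean over $W$ is
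$$\beta+2\xi/|W|\ge\beta+D/M.$$

The method of types (Cover & Thomas, 2006), with the relative entropy bounded by the $\chi^2$ divergence, gives
$$\Pr(\operatorname{Bin}(n,\theta)=l)\ge\frac1{n+1}\exp\Big(-\frac{(l-\theta n)^2}{n\theta(1-\theta)}\Big),\qquad 0\le l\le n.$$
Apply this on $T$ and on $W$, using (6) and $\theta(1-\theta)\ge1/5$. We get
$$Q(G')\ge(M+1)^{-2}e^{-10D^2/t}=(M+1)^{-2}N^{-1/10}.$$

Let $\alpha$ be any probability vector on $W$. Cyclic shifts of the coordinates in $W$ preserve $G'$ and $Q$. The average of $\alpha\cdot h$ over the shifts of $h$ is the mean of $h$ over $W$. So every orbit in $G'$ contains a vector with $\alpha\cdot h\ge\beta+D/M$, and
$$Q\{h\in G:\alpha\cdot h\ge\beta+D/M\}\ge(M+1)^{-3}N^{-1/10}\ge N^{-1/2}.$$
By Lemma 3 this set contains a kept column. As $\alpha$ was arbitrary, the minimax theorem yields a vote with margin at least $\beta+D/M$ at every point of $W$. At the extra point every vote has margin $1$, so the claim follows.

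The same argument with $T=\emptyset$, $D=0$ and $G'=G$ yields a vote $u^\circ$ with margin at least $\beta$ at all $M$ points. Thus the distribution is $\gamma$-separable.

*Proof that every near-maximizer errs.* Let $u$ be as in the lemma. By (5) and (6), $\beta/b=\beta t_0/M\le D/(4M)$. Since $b\ge4$,
$$\rho_S(u)\ge\Big(1-\frac1b\Big)\Big(\beta+\frac DM\Big)\ge\beta+\frac D{2M}.\tag{7}$$
Put $v_i=\sum_j(Z_{ij}-\beta)u_j$. The margin of $u$ at point $i$ is $v_i+\beta\sum_ju_j\le v_i+\beta$. Hence $v_i\ge D/(2M)$ on $W$, and $u$ errs on
$$T'=\{i\in T:v_i\le-\beta\}.$$
Every kept column lies in $G$, so $\sum_{i\le M}v_i=0$. It follows that $\sum_{i\in T}v_i\le-D/4$.

Let $X=\sum_{i\in T}\max\{-v_i,0\}$. Then $X\ge D/4$, and the restriction $v_T$ of $v$ to $T$ satisfies $\|v_T\|_1\le2X$. Also $\sqrt L=10D/\sqrt t\le40X/\sqrt t$. Lemma 4 therefore gives
$$\|v_T\|_2\le42\,C_1X/\sqrt t.$$
By the Cauchy-Schwarz inequality and (6),
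$$X\le\beta t+\sqrt{|T'|}\,\|v_T\|_2\le\frac X2+42\,C_1X\sqrt{|T'|/t}.$$
So $|T'|\ge t/(84C_1)^2\ge cd$, and $\operatorname{err}(u)\ge\eta|T'|\ge cd\ln b/m$. $\square$

## 4. Margins in other norms

Theorem 1 concerns data in a Euclidean ball, and Theorem 2 data in a cube. We now locate the point between them at which exact maximization ceases to be optimal.

*Definition 2.* A distribution of examples $(x,y)$ in $\mathbb R^N\times\{\pm1\}$ has *$\ell_p$ margin $\gamma$* if, for some $w$ with $\|w\|_q\le1$, almost surely $\|x\|_p\le1$ and $y\,w\cdot x\ge\gamma$. The *maximal margin classifier* maximizes $\min_iy_i\,w\cdot x_i$ subject to $\|w\|_q\le1$. For $p=\infty$, ties are broken by least Euclidean norm.

**Theorem 3.** *Let $0<\gamma\le\gamma_0/3$, $N\ge\gamma^{-64}$, $2\le p\le\infty$ and $m\ge1$. Put $d_p=\gamma^{-2}\min\{p,\ln N\}$. Over the distributions with $\ell_p$ margin $\gamma$, the following hold up to absolute constant factors.*

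*(i) The minimax expected error over all learners is $\min\{1,d_p/m\}$.*

*(ii) The worst-case expected error of the maximal margin classifier is*
$$\min\Big\{1,\ \frac{d_p}m\ln\Big(2+\min\Big\{\frac p{\ln N},\frac m{d_p},N\Big\}\Big)\Big\}.$$

*Both upper bounds also hold with probability $1-\delta$ after adding $C\ln(1/\delta)/m$.*

**Proof:** Put $s=\min\{p,L\}$ and $z=yx$. Then $\|z\|_s\le N^{1/s-1/p}\le e$. With $\mathcal C=\mathbb R^N$, the maximal margin classifier is a positive multiple of $w_S$, and almost every sample is good. Lemma 2 gives the upper bound in (ii).

The sample remains good when $p$ is replaced by $s$, because this enlarges the unit ball of weights. Lemma 2 with $p=s$ then gives the upper bound in (i). The lower bound in (i) is (4), applied to the unit vectors $N^{-1/p}x_i$ from Lemma 5.

For the lower bound in (ii), let $b=\lfloor\min\{p/L,\sqrt{m/d_p},N^{1/16}\}\rfloor$. If $b<4$, the logarithm is bounded and (i) suffices. Otherwise $p\ge4L$ and $d_p=d$. Take the distribution of Lemma 6 for the margin $3\gamma$, and represent each point by $N^{-1/p}$ times its vector of base classifier values. These are unit vectors of $\ell_p^N$. A vote has $\ell_q$ norm at most one and $N^{-1/p}\ge1/3$, so the $\ell_p$ margin is at least $\gamma$.

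Let $w$ be the maximal margin classifier and $u=w/\|w\|_1$. Every vote competes with $w$, so in the notation of Lemma 6 we have $\rho_S(w)\ge\rho_S^*$. Since $\|w\|_1\le N^{1/p}$,
$$\rho_S(u)\ge N^{-1/p}\rho_S^*\ge(1-L/p)\rho_S^*\ge(1-1/b)\rho_S^*.$$
Lemma 6 now gives expected error at least $cd\ln b/m$, which is the required bound. $\square$

## 5. Epilogue

For the separable problems considered here, the VC dimension of bounded margin classifiers gives the best attainable error. Whether the maximal margin classifier attains it depends on finer properties of the norm. The norms of $\ell_{\ln N}^N$ and $\ell_\infty^N$ differ by a factor of at most $e$, yet for $m\ge N$ their maximal margin classifiers differ in worst-case error by a factor of order $\ln N$.

The example of Lemma 6 is a worst-case counterpart of Breiman's experiment. The vote $u^\circ$ has margin at least $\beta$ at all $M$ points and average margin $\beta$, so these margins all equal $\beta$, and it never errs. By (7), the maximal margin vote does at least as well as $u^\circ$ at every training example, and strictly better on $W$. It draws on the same base classifiers. Neither of the two usual explanations, a richer base class or a worse distribution of training margins, accounts for its errors.

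Our bounds do not cover noisy data or infinite base classes, and the lower bounds do not cover $N$ close to $\gamma^{-2}$. We expect that the price is still $\ln(1/\varepsilon)$ when $\ln N$ is replaced by the VC dimension of the base class. A proof would need a substitute for the potential $\Phi$, whose curvature deteriorates as $N$ grows.
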